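# A Short Proof of Identification in Experiments with Spillovers and Non-compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023), which identifies direct and indirect causal effects in randomized saturation experiments with one-sided non-compliance. We hold a person's unobserved characteristics fixed and average over the experiment alone. Her compliance status and random coefficients are then constants, and the theorem's four instrumental variables formulas follow from one identity. The same conditioning yields the accompanying conditional independence result and the full list of identified effects. It also shows that these effects remain identified when the share of compliers is unobserved and groups are small.

## 1 Introduction

A program that helps Bob find a job may make it harder for Alice to find one (Crépon et al., 2013). Randomized saturation experiments measure such spillovers by drawing an offer rate for each group and then making individual offers at that rate (Hudgens and Halloran, 2008). When offers can be refused, two selection problems arise. Alice's take-up may be related to what she stands to gain, and so may the take-up of her neighbors.

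DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023), henceforth DGOS, solve both problems in a random coefficients model. Their main identification result, Theorem 2, expresses average coefficients as four instrumental variables (IV) estimands. Their Theorem 1 derives its independence hypothesis from the design, and their Theorem 3 converts its conclusion into causal effects. We prove all three under the original assumptions, without using any of their lemmas. We do not revisit their large-sample theory.

The simplification comes from the choice of what to condition on. DGOS condition on group size and the share of compliers among Alice's neighbors. Her coefficients then remain random, so for each of the four formulas they construct an error term, factor a conditional expectation to show exogeneity, and factor another to show relevance. We condition on her coefficients and compliance status as well. Her outcome is then an *exact* linear function of variables that only the experiment moves, and there is no error term to analyze. The supporting arguments shrink too. One probability formula replaces a chain of eight conditional independence relations, the axioms used to manipulate them, and two distributional lemmas. No partitioned matrix has to be inverted.

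The ingredients have precedents. Inverting a conditional second-moment matrix to recover average random coefficients is the method of Wooldridge (2004), Masten and Torgovitsky (2016) and Graham and Pinto (2022). Sánchez-Becerra (2022) applies it to networks. Those results take the regressors to be exogenous given a control variable, which own take-up here is not. The instruments, the binomial law of neighbors' take-up, and the factorization of the regressors through a diagonal compliance matrix all come from DGOS. Holding potential outcomes fixed and proving unbiasedness one unit at a time is the design-based approach, whose closest instances are Harshaw et al. (2023) and Harshaw, Sävje and Wang (2022). Our contribution is to combine that approach with the DGOS factorization, so that one calculation does the work of eight.

We also remove a hypothesis. The identification results of DGOS treat the share of compliers as known, and their estimators approximate it in large groups. We show that it need not be known at any group size. The tool is the classical inversion of binomial thinning, used to recover degree distributions from sampled networks (Frank, 1980; Zhang, Kolaczyk and Spencer, 2015). We have not seen it applied to this model. Kang and Imbens (2016) and Vazquez-Bare (2023) also obtain identification at fixed group size. The former define effects relative to the saturations used, while the latter considers pairs or restricts the dependence between outcomes and peers' compliance types.

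Section 2 sets out the model, Section 3 states and explains the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Notation and Assumptions

Draw a group of size $N\ge 2$ and a member $i$ of that group, whom we call Alice. The other members are her *neighbors*. The group receives a saturation $S$, and member $j$ receives an offer $Z_j\in\{0,1\}$ and chooses take-up $D_j\in\{0,1\}$. Variables without a subscript are Alice's, and a bar denotes an average over her neighbors. Thus $Y$ is her outcome, $D=D_i$, and $\bar D=\sum_{j\ne i}D_j/(N-1)$. Assumptions and theorems are numbered as in DGOS.

The first two assumptions describe the design.

**Assumption 1 (Saturations).** $S$ has a known probability mass function $p$ with finite support in $[0,1]$.

**Assumption 2 (Bernoulli Offers).** Given $(S,N)$, the offers $Z_1,\dots,Z_N$ are independent Bernoulli$(S)$ variables.

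The next three describe outcomes and take-up.

**Assumption 3 (Random Coefficients).** For a known bounded function $f:[0,1]\to\mathbb R^K$ and random vectors $\theta,\psi\in\mathbb R^K$, potential outcomes are
$$Y(d,\bar d)=f(\bar d)'\left[(1-d)\theta+d\psi\right],$$
and $Y=Y(D,\bar D)$.

**Assumption 4 (One-sided Non-compliance).** $D_j\le Z_j$ for every $j$.

**Assumption 5 (Individualized Offer Response).** Each person's take-up depends on the offers only through her own.

Let $C_j=1$ if person $j$ would accept an offer (a *complier*) and $C_j=0$ otherwise (a *never-taker*). Assumptions 4 and 5 say that $D_j=C_jZ_j$. Write
$$F=f(\bar D),\qquad X=\begin{bmatrix}F\\ DF\end{bmatrix},\qquad W=\begin{bmatrix}F\\ ZF\end{bmatrix},\qquad B=\begin{bmatrix}\theta\\ \psi-\theta\end{bmatrix},$$
so that $Y=X'B$. Let $V=(\bar C,N)$, and collect the characteristics of the whole group in
$$L=(N,\ C_1,\dots,C_N,\ B_1,\dots,B_N).$$
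Dependence among the components of $L$ is unrestricted.

**Assumption 6 (Exclusion).** $S\perp L$ and $(Z_1,\dots,Z_N)\perp L\mid (S,N)$.

Finally, define three matrix-valued functions of $V$:
$$Q=\mathbb E[WW'\mid V],\qquad Q_0=\mathbb E[(1-Z)FF'\mid V],\qquad Q_1=\mathbb E[ZFF'\mid V].$$

**Assumption 7 (Rank).** (i) $0<\mathbb E[C]<1$. (ii) $Q$ is invertible on the support of $V$.

As is implicit in DGOS, $\theta$ and $C\psi$ are integrable, so that the target averages exist. The variable $V$ is discrete, and given $V$ the pair $(Z,\bar D)$ takes finitely many values, so all the moments below exist conditionally on $V$. If $N$ is unbounded, we read the moments in Theorem 2 as $\mathbb E\{\mathbb E[\,\cdot\mid V]\}$. The proof shows that these always exist, and they equal the ordinary expectations whenever those exist. Groups may be weighted equally or by size, since this changes only the distribution of $N$.

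## 3 Identification

### 3.1 Conditioning on the Group

Once $L$ is fixed, $(N-1)\bar D$ counts the offers made to a fixed set of people, Alice's complier neighbors. Because the design treats everyone alike, only the size of that set matters.

**Theorem 1.** *Under Assumptions 1–2 and 4–6, $(S,Z,\bar D)\perp(B,C)\mid V$. Moreover, $Q$, $Q_0$ and $Q_1$ are known functions of $V$.*

### 3.2 One Identity for Four Regressions

The DGOS instruments are
$$\mathcal Z^W=Q^{-1}W,\qquad \mathcal Z^0=Q_0^{-1}F,\qquad \mathcal Z^1=Q_1^{-1}F.$$
The main theorem uses the design only through a conditional independence hypothesis.

**Theorem 2.** *Suppose that Assumptions 3–5 and 7 hold and that $(Z,\bar D)\perp(B,C)\mid V$. Then the instruments are well defined, the inverses below exist, and*

*(i)* $\begin{bmatrix}\mathbb E[\theta]\\ \mathbb E[\psi-\theta\mid C=1]\end{bmatrix}=\mathbb E[\mathcal Z^WX']^{-1}\,\mathbb E[\mathcal Z^WY]$,

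*(ii)* $\mathbb E[\psi\mid C=1]=\mathbb E[\mathcal Z^1DF']^{-1}\,\mathbb E[\mathcal Z^1DY]$,

*(iii)* $\mathbb E[\theta\mid C=0]=\mathbb E[\mathcal Z^1Z(1-D)F']^{-1}\,\mathbb E[\mathcal Z^1Z(1-D)Y]$,

*(iv)* $\mathbb E[\theta]=\mathbb E[\mathcal Z^0(1-Z)F']^{-1}\,\mathbb E[\mathcal Z^0(1-Z)Y]$.

To see why, imagine re-running the experiment many times on Alice's group. In every run,
$$Y=W'\begin{bmatrix}\theta\\ C(\psi-\theta)\end{bmatrix}$$
with the same coefficient vector. A least squares regression of $Y$ on $W$ across runs therefore fits perfectly. Its second-moment matrix is $Q$, so the average of $Q^{-1}WY$ across runs is Alice's own coefficient vector. Averaging over people and dividing the lower block by the share of compliers gives part (i). The other parts apply the same reasoning to the runs in which Alice is offered treatment, or to those in which she is not.

Causal effects are linear in the coefficients, which leads to the next result.

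**Theorem 3.** *Under Assumptions 1–7, if $\bar C$ is observed then the following are identified for all $\bar d,\ \bar d+\Delta\in[0,1]$:*

*(i)* $\mathbb E[Y(0,\bar d+\Delta)-Y(0,\bar d)]$,

*(ii)* $\mathbb E[Y(1,\bar d)-Y(0,\bar d)\mid D=1]$,

*(iii)* $\mathbb E[Y(0,\bar d+\Delta)-Y(0,\bar d)\mid D=1]$,

*(iv)* $\mathbb E[Y(1,\bar d+\Delta)-Y(1,\bar d)\mid D=1]$,

*(v)* $\mathbb E[Y(0,\bar d+\Delta)-Y(0,\bar d)\mid D=0]$, *and the same effect given $C=0$.*

DGOS state part (v) conditional on $D=0$ and interpret it as an effect for never-takers. The two populations differ, since the untreated include compliers who received no offer, so we cover both.

### 3.3 Identification Without the Share of Compliers

The proofs of Theorems 1–3 never use the number of neighbors who *refuse* an offer, $R=(N-1)(\bar Z-\bar D)$. Offers to never-takers have no effect on Alice's outcome, and each one reveals a never-taker. Hence $R$ measures the number of never-taker neighbors with noise whose distribution is known.

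**Proposition 1.** *Under Assumptions 1–7, every effect in Theorem 3 is identified from the distribution of $(N,S,Z,D,\bar Z,\bar D,Y)$, without knowledge of $\bar C$.*

This result concerns identification only. The weights that remove the noise, given in (A.5), have absolute values summing to $(2/S-1)^R$. They can be enormous in large groups, where the plug-in estimator of DGOS remains the natural choice.

## 4 Conclusion

Once a person's characteristics are held fixed, the DGOS instruments recover her own coefficients, each multiplied by an indicator of the relevant compliance type. The main theorem is the population average of this fact. The same conditioning shows that large groups are not needed for identification. Whether Proposition 1 leads to a useful estimator for groups of moderate size is a question we have not addressed.

## Appendix A: Proofs

Throughout, $0^0=1$.

**Proof of Theorem 1.** By Assumptions 1, 2 and 6, $S$ has distribution $p$ given $L$, and the offers are independent Bernoulli$(S)$ given $(L,S)$. Since $(N-1)\bar D$ counts the offers to Alice's $m=(N-1)\bar C$ complier neighbors,
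$$\mathbb P\big(S=s,\ Z=z,\ (N-1)\bar D=k\mid L\big)=p(s)\,s^z(1-s)^{1-z}\binom mk s^k(1-s)^{m-k}.\tag{A.1}$$
Thus the distribution of $(S,Z,\bar D)$ given $L$ is a known function of $V$ alone. Both claims follow, because $V$, $B$ and $C$ are functions of $L$. ∎

*Remark.* DGOS also treat designs that make exactly $r=\lfloor Ns\rfloor$ offers uniformly at random. The same proof applies, with $p(s)\binom mk\binom{N-1-m}{r-z-k}\big/\binom Nr$ on the right of (A.1).

**Proof of Theorem 2.** As an invertible second-moment matrix, $Q$ is positive definite. For $a\neq0$, its quadratic form equals $a'Q_0a$ at $(a',-a')'$ and $a'Q_1a$ at $(0',a')'$. So $Q_0$ and $Q_1$ are positive definite, and the instruments are well defined.

The right-hand side of each part has the form $\mathbb E[Hx']^{-1}\mathbb E[Hy]$. Substituting $D=CZ$ and using Assumption 3 gives
$$x'=A'M,\qquad y=A'Mb,$$
with the following entries.

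| Part | $H$ | $x$ | $y$ | $A$ | $M$ | $b$ |
|---|---|---|---|---|---|---|
| (i) | $\mathcal Z^W$ | $X$ | $Y$ | $W$ | $\operatorname{diag}(I_K,\,CI_K)$ | $B$ |
| (ii) | $\mathcal Z^1$ | $DF$ | $DY$ | $ZF$ | $CI_K$ | $\psi$ |
| (iii) | $\mathcal Z^1$ | $Z(1-D)F$ | $Z(1-D)Y$ | $ZF$ | $(1-C)I_K$ | $\theta$ |
| (iv) | $\mathcal Z^0$ | $(1-Z)F$ | $(1-Z)Y$ | $(1-Z)F$ | $I_K$ | $\theta$ |

In every row $HA'$ is a function of $(Z,\bar D,V)$. The independence hypothesis and the definition of the instruments therefore give
$$\mathbb E[HA'\mid V,B,C]=\mathbb E[HA'\mid V]=I.$$
Multiply on the right by $M$ and by $Mb$, which are constants given $(B,C)$, and average:
$$\mathbb E[Hx']=\mathbb E[M],\qquad \mathbb E[Hy]=\mathbb E[Mb].\tag{A.2}$$
The matrix $M$ is diagonal, and each $M_{kk}$ is one of the indicators $1$, $C$, $1-C$, all of which have positive mean by Assumption 7(i). Hence $\mathbb E[M]$ is invertible, and the $k$th coordinate of $\mathbb E[M]^{-1}\mathbb E[Mb]$ is $\mathbb E[b_k\mid M_{kk}=1]$. This is the left-hand side in each part. ∎

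**Proof of Theorem 3.** By Theorem 1, the instruments are observed and (A.2) holds. Rows (ii)–(iv) then identify
$$\mathbb E[C],\qquad \mathbb E[C\psi],\qquad \mathbb E[(1-C)\theta],\qquad \mathbb E[\theta],\tag{A.3}$$
and hence also $\mathbb E[C\theta]$, $\mathbb E[CB]$ and $\mathbb E[\theta\mid C=0]$. By (A.1), $\mathbb P(D=1\mid L)=\pi C$, where $\pi=\mathbb E[S]$ is known, and $\pi>0$ because $Q_1\ne0$. Therefore
$$\mathbb E[B\mid D=1]=\frac{\mathbb E[CB]}{\mathbb E[C]},\qquad \mathbb E[\theta\mid D=0]=\frac{\mathbb E[\theta]-\pi\,\mathbb E[C\theta]}{1-\pi\,\mathbb E[C]}.\tag{A.4}$$
By Assumption 3, each listed effect is a known linear function of one of these means. ∎

**Proof of Proposition 1.** By the preceding proof, it suffices to identify the four quantities in (A.3).

Let $U=(N-1)(1-\bar C)$ and $O=(N,S,Z,D,\bar D,Y)$. Given $(L,S)$, the vector $O$ depends only on the offers to Alice and her complier neighbors, whereas $R$ counts the offers to her $U$ never-taker neighbors. These sets of people are disjoint, so $R$ is Binomial$(U,S)$ given $(L,O)$. On $\{S>0\}$, the binomial generating function gives
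$$\mathbb E\left[\left(1+\frac{t-1}{S}\right)^{R}\ \middle|\ L,O\right]=t^U.$$
Take expectations given $O$. Both sides become polynomials in $t$ of degree at most $N-1$, and equating coefficients yields
$$\mathbb P(U=u\mid O)=\mathbb E\left[\binom Ru S^{-u}\left(1-\frac1S\right)^{R-u}\ \middle|\ O\right],\tag{A.5}$$
where the integrand is zero if $R<u$. The right-hand side involves only observables. So the distribution of $(\bar C,O)$ given $S>0$ is identified.

Suppose first that some saturation lies in $(0,1)$. Conditioning on $S>0$ leaves the distribution of $L$ unchanged. It therefore preserves the quantities in (A.3), along with Assumptions 1–6 and 7(i) once $p$ is renormalized. It also preserves Assumption 7(ii). Indeed, $Q$ is invertible exactly when the support of $W$ given $V$ spans $\mathbb R^{2K}$, and by (A.1) a single saturation in $(0,1)$ already generates that entire support. Applying (A.2) to the population with $S>0$ identifies (A.3).

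Otherwise every saturation is $0$ or $1$, so everyone's offer equals $S$. Rows (ii) and (iii) use only observations with $Z=1$, for which $\bar C=\bar D$ is observed. In row (iv), $Q_0=p(0)f(0)f(0)'$ does not involve $\bar C$. Again (A.3) is identified. ∎
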